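# The Depth of Belief Hierarchies in Asymmetric Information Stochastic Games with a Hidden Markov State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private information in a stochastic game gives each player an infinite hierarchy of beliefs, yet methods such as conjectural online learning keep only its first level. We determine how many levels carry information when two players privately observe an exogenous finite Markov chain. For almost every transition matrix, a player's second-order belief determines its entire infinite observation history, so the hierarchy stops at level two. Whether it stops at level one depends on an explicit index $\Lambda$, the entropy rate of the player's observations minus the rate at which its filter contracts volume. For almost every model with $\Lambda>0$, the second level is needed. For almost every model with $\Lambda\le 0$ it is not, provided that the chain has two states or mixes sufficiently fast. When the depth is one, every zero-sum game has a Lipschitz first-order strategy that is nearly optimal for patient players. When it is two, there is a zero-sum game in which such a strategy needs a Lipschitz constant exponential in the effective horizon.

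## I. Introduction

The defender and the attacker of a networked system usually watch it through different sensors. Asymmetric information stochastic games (AISGs) model this situation. Each player holds a belief about the state, a belief about the opponent's belief, and so on without end [2].

Most solution methods impose an information structure that removes this regress [3], [4]. Li, Hammar, Stadler, and Zhu [1] take a different route. Their conjectural online learning (COL) allows general private observations and lets each player act on its first-order belief. Their equilibrium analysis treats states that are redrawn independently at each step. In that case the latest observation is all that matters for beliefs about the state.

Once the state persists, two histories can yield the same belief about the state while suggesting different things about what the opponent has seen. This leads us to ask: *how many levels of the belief hierarchy carry information, and how persistent can the state be before the first level ceases to be enough?*

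We answer the question for games with an exogenous state. **Our contributions** are as follows.

1. We prove that second-order beliefs determine the entire private history, and hence all higher-order beliefs, for almost every transition matrix (Thm. 1).
2. We give an explicit threshold above which first-order beliefs fail to do so. The threshold is exact for two-state chains and for rapidly mixing chains of any size (Thm. 2, Cor. 1).
3. We show that the depth of the hierarchy decides whether first-order strategies of bounded sensitivity can be nearly optimal in all zero-sum games (Thm. 3).

## II. Asymmetric Information Stochastic Game

We use the two-player model of [1, Sec. II]. The hidden state lies in $\mathcal S=\{1,\dots,d\}$, where $d\ge2$. At time $t$, player $\mathrm k$ receives an observation in a finite set $\mathcal O^{\mathrm k}$, drawn from $z^{\mathrm k}(\cdot\mid s_t)$. Observations are independent given the states. The player then chooses an action from a finite set $\mathcal A^{\mathrm k}$. It remembers its own observations and actions and sees nothing else.

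**Assumption 1.** (i) The state follows a transition matrix $F$ that does not depend on the actions. The matrix is invertible and has positive entries, and the initial distribution is its stationary distribution $p$. (ii) For each player, $|\mathcal O^{\mathrm k}|\ge2$, the vectors $z^{\mathrm k}(o\mid\cdot)$ are positive, and no two of them are proportional.

Observations with proportional likelihood vectors carry the same information and can be merged. Distributions are row vectors, $\mathbf 1$ is the all-ones column, $e_s$ is a standard basis vector, and $H$ is entropy in nats.

### A. Belief Hierarchy and Its Depth

At a fixed time there are finitely many histories, and a belief can encode all of them in its remote digits. To capture what persists over long play, we extend the process to the infinite past. Section III-C returns to the game that starts at time one.

Let $S$ be the current state. Let $X=(X_1,X_2,\dots)$ and $Y=(Y_1,Y_2,\dots)$ be the observations of players 1 and 2, *most recent first*. We write $x_{1:n}$ for a prefix, $\sigma$ for the shift, $[w]$ for the set of sequences with prefix $w$, and $\mu$ for the law of $X$. The state and observations available at time $t$ have the law of $(S,X_{1:t},Y_{1:t})$.

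The belief hierarchy of player 1 is
$$T^1_1\triangleq\mathbb P[S\in\cdot\mid X],\qquad T^1_{n+1}\triangleq\mathbb P[(S,T^2_n)\in\cdot\mid X],$$
and that of player 2 is defined symmetrically. We abbreviate the first-order belief by $B^{\mathrm k}\triangleq T_1^{\mathrm k}$ and the second-order belief by $Q^{\mathrm k}\triangleq T_2^{\mathrm k}$.

**Definition 1 (Depth).** The depth of player $\mathrm k$ is the least $n$ such that every $T_j^{\mathrm k}$ is almost surely a measurable function of $T_n^{\mathrm k}$. It is infinite if there is no such $n$.

By symmetry, we state all results for player 1.

### B. Related Work

Hierarchies are avoided structurally in one-sided games [3] and in common-information models [4]. Linear-Gaussian models admit finite-state or noise-state representations [5], [6], and finite models can be approximated by truncation [7]. To our knowledge, the depth has not been determined for privately observed finite Markov chains.

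In mechanism design, beliefs generically identify a player's type [8], [9]. For uncountable type spaces, such results perturb the model within an infinite-dimensional family. Here there are uncountably many types and only finitely many parameters, and identification by first-order beliefs fails on an open set.

The law of $B^1$ is the Blackwell measure [10], [11], and the quantity $\kappa$ below is the ambiguity rate of Jurgens and Crutchfield [12]. For two states, $\kappa$ is tied to the dimension of this measure by a formula of Feng and Hu [13]. Under a transversality hypothesis, Thm. 2(b) therefore follows from Bárány, Simon, Solomyak, and Śpiewak [14, Thm. 3.1]. We need no such hypothesis. The dimension theorems in [15]–[17] also avoid it, but concern affine maps or independent symbols, whereas the filter has neither.

Several of our tools have earlier sources. Thm. 2(a) is a version of the folding-entropy inequality [18]. The constant $1/2$ in Thm. 2(c) comes from the translation argument of Falconer and Solomyak [19], [20]. We complexify the filter as in [21] and compare the laws at nearby parameters as in [14]. The game in Thm. 3 uses belief elicitation in the spirit of [22], [23].

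## III. The Depth of the Belief Hierarchy

For $d=2$, every transition matrix has the form $F=(1-\rho)\mathbf 1p+\rho I$. We call $\rho$ its *persistence*.

### A. Second-order Beliefs Determine the History

**Theorem 1.** *Fix any kernels $z^1,z^2$ satisfying Assumption 1. For Lebesgue-almost every $F$, the history $X$ is almost surely a measurable function of $Q^1$. If $d=2$, this holds for every $p$ and almost every $\rho$.*

The opponent's sensor may be arbitrarily weak. Some matrices must be excluded, however. If the state consists of two independent chains and each player observes a different one, then $Q^1$ is a function of $B^1$, which need not determine $X$ (Thm. 2).

*Proof sketch.* In logarithmic coordinates, the opponent's latest observation translates its belief. The part of $Q^1$ on the event $\{S=s\}$ is therefore a convolution with a known measure, so its Laplace transform vanishes at a known complex point. Undoing player 1's latest update with the correct observation gives another second-order belief, which has this zero. Undoing it with a wrong observation almost surely destroys the zero. This identifies $X_1$, and the procedure can be repeated. Appendix B gives the full proof.

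### B. The Threshold for First-order Beliefs

Let $h\triangleq H(X_1\mid\sigma X)$ be the entropy rate of player 1's observations, and define
$$\kappa\triangleq H(X_1\mid B^1),\qquad \Lambda\triangleq(d+1)h+\ln|\det F|+\sum_{s\in\mathcal S}\mathbb E\ln z^1(X_1\mid s).\tag{1}$$
Appendix C shows that $H(X_{1:n}\mid B^1)=n\kappa$. Thus $\kappa$ is the information that the first-order belief discards per step, and $\kappa=0$ exactly when $B^1$ determines $X$. It also shows that $\Lambda=h-\chi$, where $\chi$ is the rate at which Bayesian updating contracts volume in the belief space.

The Birkhoff coefficient of a positive matrix is
$$\tau(F)\triangleq\tanh\Big(\tfrac14\max_{i,j,k,l}\ln\frac{F_{ij}F_{kl}}{F_{il}F_{kj}}\Big)<1.$$
It is below $1/2$ exactly when all these cross ratios are below $9$.

**Theorem 2.** *Under Assumption 1:*

*(a) $\kappa\ge\max\{\Lambda,0\}$.*

*(b) If $d=2$, equality holds for every $z^1$, every $p$, and almost every $\rho$.*

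*(c) For any $d$, equality holds for almost every $(F,z^1)$ with $\tau(F)<1/2$.*

*Proof sketch.* Part (a) is a volume count. For equality, fix a history $x$ and a word $w'$ that begins with a different observation. We bound the measure of the parameters at which some continuation of $w'$ gives exactly the belief of $x$. After sorting these coincidences into countably many types, the bound is essentially the Jacobian of the update along $w'$. Summing over words bounds $\kappa$. Appendix C gives the full proof.

**Corollary 1.** *For almost every $(F,z^1,z^2)$, the depth of player 1 is at most two, and it equals two if $\Lambda>0$. For almost every such triple with $d=2$ or $\tau(F)<1/2$,*
$$\text{depth}=\begin{cases}1,&\Lambda\le0,\\2,&\Lambda>0.\end{cases}$$
*For $d=2$, these statements hold for every $(p,z^1,z^2)$ and almost every $\rho$.*

*Proof.* Every $T_j^1$ is a function of $X$, so Thm. 1 gives depth at most two. If $\kappa=0$, then $B^1$ determines $X$ and the depth is one. Conversely, if the depth is one, then $B^1$ determines $Q^1$ and hence $X$, so $\kappa=0$. Now apply Thm. 2. ∎

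The threshold does not involve the opponent's sensor. Both of its sides occur for every $F$. Indeed, if all ratios $z^1(o\mid s)/z^1(o\mid s')$ are at most $e^\delta$, then $h$ and each $-\mathbb E\ln z^1(X_1\mid s)$ are within $\delta$ of $H(X_1)$. Hence
$$\big|\Lambda-H(X_1)-\ln|\det F|\big|\le(2d+1)\delta.$$
In particular, a weak sensor with a large, evenly used alphabet has $\Lambda>0$ even when the state is only slightly persistent.

### C. Equilibrium Analysis in Zero-sum AISGs

Suppose that player 1 minimizes and player 2 maximizes
$$J_\gamma(\pi_1,\pi_2)\triangleq(1-\gamma)\,\mathbb E\sum_{t\ge1}\gamma^{t-1}c(S_t,A^1_t,A^2_t).$$
Let $v_\gamma\triangleq\inf_{\pi_1}\sup_{\pi_2}J_\gamma$, taken over all history-dependent strategies. The *exploitability* of $\pi_1$ is $\sup_{\pi_2}J_\gamma(\pi_1,\pi_2)-v_\gamma$.

A first-order strategy maps the time-$t$ first-order belief to a mixed action, and a second-order strategy is defined likewise. Lipschitz constants refer to the $\ell^1$ metric on simplices and the Wasserstein metric on second-order beliefs.

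**Theorem 3.** *Suppose that Assumption 1 and the conclusion of Thm. 1 hold.*

*(a) For all finite action sets, every cost $c$, and every $\epsilon>0$, some Lipschitz second-order strategy has exploitability at most $\epsilon$ for all $\gamma$ sufficiently close to one. If the depth is one, the strategy can be taken to be first-order.*

*(b) If the depth is two, there are finite action sets, a cost $c$, and $\epsilon_0>0$ with the following property. For all $\gamma$ sufficiently close to one, every first-order strategy with Lipschitz constant at most $\exp(\epsilon_0/(1-\gamma))$ has exploitability at least $\epsilon_0$.*

*Proof sketch.* For (a), approximate an optimal rule of the infinite-history stage game. For (b), reward player 2 for reporting its belief, and let player 1 place a small bet on that report and the state. Appendix D gives the full proof.

The loss in (b) is inflicted by a single first-order strategy of the opponent. It therefore remains even when player 1 conjectures the opponent's strategy correctly.

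## IV. Case Study: Intrusion Detection

Consider a server that is either healthy or compromised and keeps its status with probability $(1+\rho)/2$, where $0<\rho<1$. Player 1's detector reports the wrong status with probability $q\in(0,1/2)$. Player 2 has any sensor satisfying Assumption 1. Then
$$\Lambda=3h+\ln\big(\rho\,q(1-q)\big),\qquad H_{\rm b}\Big(\frac{1-\rho(1-2q)}2\Big)\le h\le\ln2,$$
where $H_{\rm b}$ is the binary entropy. The lower bound follows by conditioning on the previous state.

These bounds and Cor. 1 give the following ranges, valid for almost every $\rho$. The resulting lower bound on $\Lambda$ is concave in $\rho$, so the last column can be checked at its endpoints.

| Error rate $q$ | Depth one | Depth two |
|---|---|---|
| at most $0.146$ | all $\rho$ | none |
| $0.30$ | $\rho\le0.59$ | $\rho\ge0.67$ |
| $0.35$ | $\rho\le0.54$ | $\rho\ge0.58$ |
| $0.40$ | $\rho\le0.52$ | $\rho\ge0.53$ |

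As $q\to1/2$, the threshold tends to $\rho=1/2$.

Depth one does not require distinct histories to give distinct beliefs. For $q=0.1$ and $\rho$ near $0.9$, the two Bayesian updates have overlapping images that cover the invariant interval. Every belief near $(1/2,1/2)$ can then be reached with either latest observation. For almost every such $\rho$, the belief nevertheless determines the history almost surely.

## V. Conclusion

For almost every privately observed Markov chain, the belief hierarchy has depth one or two. The depth decides whether first-order strategies of bounded sensitivity suffice in zero-sum games. Two cases remain open. For $d\ge3$ and $\tau(F)\ge1/2$, we have proved that $\Lambda>0$ generically forces depth two, but not the converse. We also do not treat actions that move the state or are seen by the opponent, where the hierarchy depends on the strategies.

## Appendix

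### A. Preliminaries

Constants $C$ may change from line to line. They never depend on histories, words, or word lengths.

**Logarithmic coordinates.** Let $V=\mathbb R^d/\mathbb R\mathbf 1$, of dimension $m=d-1$, with norm $\|u\|=\max_su_s-\min_su_s$. The map $b\mapsto\ln b$ identifies positive beliefs with $V$. A *parameter* $\theta=(A,(l_o)_o)$ consists of a positive $d\times d$ matrix and vectors $l_o\in\mathbb R^d$. Put
$$\phi(u)=\ln(e^uA),\qquad\psi_o=\phi+l_o,\qquad\psi_w=\psi_{w_1}\circ\cdots\circ\psi_{w_n}.$$
The map $\phi$ has bounded range, and it is $\tau(A)$-Lipschitz by Birkhoff's contraction theorem [24]. Hence $\beta(x)=\lim_n\psi_{x_{1:n}}(0)$ exists and satisfies $\beta(ox)=\psi_o(\beta(x))$. Let $b(x)$ be the belief with coordinates $\beta(x)$.

For $A=F$ and $l_o=\ln z^1(o\mid\cdot)$, the map $\psi_o$ is Bayes' rule. The time-$t$ belief $b^1_t$ then has coordinates $\psi_{X_{1:t}}(\ln p)$, so
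$$B^1=b(X),\qquad\|b_t^1-B^1\|_1\le C\tau(F)^t.\tag{A.1}$$
The same holds for player 2, whose objects carry a tilde.

If $A$ is invertible, then $\phi$ is injective. Its derivative at $\ln b$ is induced by the matrix with $(j,i)$ entry $b_iA_{ij}/(bA)_j$, which fixes $\mathbf 1$. Therefore
$$\det D\phi(\ln b)=\det A\prod_s\frac{b_s}{(bA)_s}.\tag{A.2}$$
We write $\operatorname{Jac}_\theta(w)=|\det D\psi_{\theta,w}(0)|$.

**Normalization.** Every parameter defines a hidden Markov model. Let $L_o=\operatorname{diag}(e^{l_o})$ and $L=\sum_oL_o$. Let $AL\mathbf v=\alpha\mathbf v$ be the Perron eigenpair, and put $P=\operatorname{diag}(\mathbf v)$. Then
$$F=\alpha^{-1}P^{-1}ALP,\qquad Z_o=L^{-1}L_o\tag{A.3}$$
define a transition matrix and a kernel $Z_o=\operatorname{diag}z^1(o\mid\cdot)$. Since $FZ_o=\alpha^{-1}P^{-1}AL_oP$, the filter of this model is conjugate to $(\psi_o)$ by a translation of $V$. We define $\mu_\theta$, $\kappa(\theta)$, and $\Lambda(\theta)$ through this model.

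**Lemma 1.** *Fix a real parameter $\theta_0=(A_0,\cdot)$ and $\lambda\in(\tau(A_0),1)$. Let $\mathbb B\subset V$ be a closed ball about $0$ containing the $1$-neighborhood of every $\psi_{\theta,o}(V)$ for real $\theta$ near $\theta_0$. There is a compact convex set $W\supset\mathbb B$ in the complexification of $V$ such that the following hold for complex $\theta$ near $\theta_0$ and words $w$ of length $n$.*

*(a) Each $\psi_{\theta,o}$ is a holomorphic $\lambda$-contraction of $W$ into itself. The limit $\beta_\theta(x)$ is holomorphic in $\theta$, and $\|\beta_\theta(x)-\beta_{\theta_0}(x)\|\le C|\theta-\theta_0|$.*

*(b) If $A_0$ is invertible, then for $u\in W$,*
$$\big|\ln|\det D\psi_{\theta,w}(u)|-\ln\operatorname{Jac}_{\theta_0}(w)\big|\le C(1+n|\theta-\theta_0|).$$

*(c) For real $\theta$, $\;|\ln\mu_\theta[w]-\ln\mu_{\theta_0}[w]|\le Cn|\theta-\theta_0|$.*

*Proof.* Use the norm $\|\operatorname{Re}u\|+\|\operatorname{Im}u\|$, and let $W$ be the closed $\eta$-neighborhood of $\mathbb B$. For small $\eta$ and $\theta$ near $\theta_0$, continuity gives $\|D\psi_{\theta,o}\|\le\lambda$ on $W$. Also $\|\psi_{\theta,o}-\psi_{\theta_0,o}\|\le C|\theta-\theta_0|$ on $W$. Once this is at most $(1-\lambda)\eta$, the set $W$ is invariant. Induction gives
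$$\|\psi_{\theta,w}(u)-\psi_{\theta_0,w}(0)\|\le C(\lambda^n+|\theta-\theta_0|),\qquad u\in W.$$
Uniform convergence now yields (a). For (b), apply the chain rule and this estimate, using that $\ln|\det D\phi|$ is Lipschitz in $(\theta,u)$ by (A.2). For (c), note that $\mu_\theta[w]$ is a sum of products of $2n$ factors from a fixed finite set of positive smooth functions of $\theta$. ∎

Say that a holomorphic function $g$ has *type $(k,\delta)$* at $\rho$ if $g^{(k-1)}(\rho)=0$ and $|g^{(k)}(\rho)|\ge\delta$. At each of its zeros, a function that does not vanish identically has type $(k,1/j)$ for some positive integers $k,j$. Passing to a derivative with a simple zero, as in the usual proof of Sard's theorem, will replace transversality.

**Lemma 2.** *Let $\mathcal I$ be a compact real interval in an open disc $U$. Let $\mathcal G$ be a family of holomorphic functions on $U$, bounded by $M$, any two of which differ by at most $\eta$. The points of $\mathcal I$ at which some member of $\mathcal G$ has type $(k,\delta)$ form a set of outer measure at most $C\eta$, where $C$ depends only on $\mathcal I,U,M,k,\delta$.*

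*Proof.* Let $g_1,g_2\in\mathcal G$ have this type at $\rho_1,\rho_2$. Taylor's formula and Cauchy's estimates give
$$\delta|\rho_2-\rho_1|-C_1|\rho_2-\rho_1|^2\le|g_1^{(k-1)}(\rho_2)|=|(g_1-g_2)^{(k-1)}(\rho_2)|\le C_2\eta.$$
Cut $\mathcal I$ into intervals of length at most $\delta/(2C_1)$. Within each, the set has diameter at most $2C_2\eta/\delta$. ∎

Below, sets defined by the existence of a history are projections of closed sets along a compact factor, so they are Borel.

### B. Full Proof of Theorem 1

**Step 1: Deconvolution.** Let $N(x)=b(\sigma x)FZ_{x_1}\mathbf 1$, so that $N(x)b(x)=b(\sigma x)FZ_{x_1}$. For every $x$, the formula
$$\mathbb P_x[S=j,\,Y_{1:k}=w]=\frac{b(\sigma^kx)\,FZ_{x_k}\tilde Z_{w_k}\cdots FZ_{x_1}\tilde Z_{w_1}e_j}{\prod_{i=0}^{k-1}N(\sigma^ix)}\tag{B.1}$$
is consistent in $k$. It defines a version of the conditional law of $(S,Y)$ given $X=x$.

Represent the second-order belief by the row vector $Q_x$ of compactly supported measures on $V$,
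$$Q_{x,j}=\mathbb P_x[S=j,\ \tilde\beta(Y)\in\cdot\,].$$
By (B.1), it is weakly continuous in $(F,x)$. Put $\nu_s=\sum_yz^2(y\mid s)\,\delta_{\tilde l_y}$. Since $\tilde\psi_y=\phi+\tilde l_y$, (B.1) gives
$$Q_{ox,s}=\frac{z^1(o\mid s)}{N(ox)}\;\nu_s*\phi_\#(Q_xF)_s,\tag{B.2}$$
where $\phi_\#$ denotes push-forward.

For $\zeta\in\mathbb C^d$ with coordinate sum zero, write $\widehat\nu(\zeta)=\int e^{\langle\zeta,u\rangle}\,d\nu(u)$. This transform determines a compactly supported measure, and $\widehat\nu_s>0$ at real arguments. Convolution with $\nu_s$ is therefore injective on such measures. So is $\phi_\#$. Consequently,
$$Q_{ox}=Q_{o'x'}\quad\Longrightarrow\quad Q_xFZ_oZ_{o'}^{-1}F^{-1}=\alpha Q_{x'}\ \text{ for some }\alpha>0.\tag{B.3}$$
If $o=o'$, comparing total masses gives $Q_x=Q_{x'}$.

Let $\mathcal X$ be the set of $x$ for which $Q_x=Q_{x'}$ for some $x'$ with $x_1'\ne x_1$. It suffices to prove $\mu(\mathcal X)=0$. In that case, almost every $x$ has no shift in $\mathcal X$. Cancelling common symbols by (B.3) shows that such an $x$ is the only history with second-order belief $Q_x$. The inverse map on this Borel set is measurable by the Lusin–Souslin theorem.

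**Step 2: A zero for each state.** For each $s$, we find $\zeta_s$ such that $\widehat\nu_s(\zeta_s)=0$ and $\widehat\nu_j(\zeta_s)\ne0$ for some $j$.

By Assumption 1(ii), there is $j$ with $z^2(\cdot\mid j)\ne z^2(\cdot\mid s)$. The ratios $r_y=z^2(y\mid j)/z^2(y\mid s)$ are then not all equal. Set $g(t)=\sum_yz^2(y\mid s)r_y^t$, so that
$$\widehat\nu_s(t(e_j-e_s))=g(t),\qquad\widehat\nu_j(t(e_j-e_s))=g(t+1).$$
The entire function $g$ has a zero. Otherwise, Hadamard's factorization would make $\ln g$ affine, whereas it is strictly convex on $\mathbb R$. The zeros have real parts bounded above, because the largest ratio eventually dominates. Hence there is $t$ with $g(t)=0\ne g(t+1)$, and we take $\zeta_s=t(e_j-e_s)$.

By (B.2),
$$\widehat Q_{x,s}(\zeta_s)=0\quad\text{for every }x.\tag{B.4}$$
Call $p$ *admissible* if
$$\sum_jp_j\,z^1(o\mid j)\,\widehat\nu_j(\zeta_s)\ne0\quad\text{for all }o,s.\tag{B.5}$$
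This excludes only finitely many proper linear subspaces. If $d=2$, the sum has exactly one nonzero term, so every positive $p$ is admissible.

**Step 3: An analytic test.** Fix an admissible $p$ and a matrix $E$ such that $E\mathbf 1=0$, $pE=0$, and $\mathbf 1p+E$ is invertible. Consider $F_\rho=\mathbf 1p+\rho E$ on the open interval $\mathcal R\ni0$ where its entries are positive. With $E^\sharp=(\mathbf 1p+E)^{-1}-\mathbf 1p$, we have
$$E^\sharp E=I-\mathbf 1p,\qquad\rho F_\rho^{-1}=\rho\mathbf 1p+E^\sharp\quad(\rho\ne0).$$

Fix $o\ne o'$ and let $\Delta=Z_oZ_{o'}^{-1}$. This diagonal matrix is not scalar, so $p\Delta$ is not a multiple of $p$. Thus $p\Delta E^\sharp\ne0$. Choose $s$ with $(p\Delta E^\sharp)_s\ne0$ and define
$$G_x(\rho)=\widehat Q_x(\zeta_s)\,F_\rho\Delta(\rho\mathbf 1p+E^\sharp)e_s,$$
where $Q_x$ is computed with $F_\rho$. For $\rho\ne0$, (B.3) and (B.4) give
$$Q_{ox}=Q_{o'x'}\ \text{ for some }x'\quad\Longrightarrow\quad G_x(\rho)=0.\tag{B.6}$$
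The condition on the right no longer involves $x'$.

At $\rho=0$, the map $\phi$ is constant with value $\ln p$. By (B.2) and (B.5),
$$G_x(0)=\frac{e^{\langle\zeta_s,\ln p\rangle}}{N(x)}\,(p\Delta E^\sharp)_s\sum_jp_j\,z^1(x_1\mid j)\,\widehat\nu_j(\zeta_s)\ne0.\tag{B.7}$$

We claim that each $\rho_0\in\mathcal R$ has a complex disc about it on which all the $G_x$ are holomorphic and satisfy, for some $\lambda_1<1$,
$$|G_x|\le C,\qquad|G_x-G_{x'}|\le C\lambda_1^n\quad\text{if }x_{1:n}=x'_{1:n}.\tag{B.8}$$
It suffices to prove this for $\widehat Q_{x,j}(\zeta_s)$. Put $a(w)=\exp\langle\zeta_s,\tilde\psi_w(0)\rangle$ for nonempty $w$, and $a(\emptyset)=0$. For real $\rho$,
$$\widehat Q_{x,j}(\zeta_s)=\sum_{k\ge1}R_k(x),\qquad R_k(x)=\sum_{|w|=k}\big(a(w)-a(w_{1:k-1})\big)\,\mathbb P_x[S=j,\,Y_{1:k}=w].$$
By Lemma 1(a), the difference in parentheses is holomorphic and at most $C\lambda^k$ in modulus on a small disc.

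Expand (B.1) as a sum over state paths. Each summand is a positive constant times $2k+1$ factors: one entry of $b(\sigma^kx)$, $k$ entries of $F_\rho$, and the numbers $1/N(\sigma^ix)$. At $\rho_0$ these factors are bounded away from zero and infinity. Choose $\epsilon>0$ with $\lambda e^{3\epsilon}<1$. On a small enough disc, each factor is holomorphic and nonzero, with modulus within a factor $e^\epsilon$ of its value at $\rho_0$. The summands at $\rho_0$ add up to at most one over all $w$. Hence $|R_k(x)|\le C(\lambda e^{3\epsilon})^k$.

Now let $x_{1:n}=x'_{1:n}$ and $k\le n$. Replacing $x$ by $x'$ multiplies the factor involving $\sigma^ix$ by $1+O(\lambda^{n-i})$, and thus each summand by $1+O(\lambda^{n-k})$. It follows that $|R_k(x)-R_k(x')|\le C(\lambda e^{3\epsilon})^n$. Summing over $k$ proves (B.8) for any $\lambda_1\in(\lambda e^{3\epsilon},1)$.

**Step 4: The test almost never vanishes.** Each $G_x$ is analytic on $\mathcal R$ and, by (B.7), is not identically zero. Fix a type $(k,\delta)$ and a compact interval $\mathcal I$ about $\rho_0$ inside the disc. By Lemma 1(c), we may take $\mathcal I$ so small that $\mu_\rho[w]\le\lambda_1^{-n/2}\mu_{\rho_0}[w]$ on $\mathcal I$ whenever $|w|=n$.

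Apply Lemma 2 to each family $\{G_x:x\in[w]\}$. This gives
$$\int_{\mathcal I}\mu_\rho\{x:G_x\text{ has type }(k,\delta)\text{ at }\rho\}\,d\rho\le\sum_{|w|=n}\lambda_1^{-n/2}\mu_{\rho_0}[w]\cdot C\lambda_1^n=C\lambda_1^{n/2}.$$
Letting $n\to\infty$ shows that the integral is zero. Take the union over countably many types and intervals, and over the pairs $o\ne o'$. By (B.6) and stationarity, $\mu_\rho(\mathcal X)=0$ for almost every $\rho\in\mathcal R$.

For $d=2$, take $E=I-\mathbf 1p$. In general, $F\mapsto(p,F-\mathbf 1p)$ is a smooth change of coordinates, and almost every $p$ is admissible. Fubini's theorem, with polar coordinates in $E$, gives the result for almost every $F$. ∎

### C. Full Proof of Theorem 2

**Step 1: Three ergodic limits.** Let $\xi_j=\beta(\sigma^jX)$, so that $\xi_0$ encodes $B^1$. Define $\chi=-\mathbb E\ln|\det D\phi(\xi_1)|$. Bayes' rule gives
$$(b(\sigma X)F)_s=\frac{b_s(X)N(X)}{z^1(X_1\mid s)},\qquad\mathbb E\ln N(X)=-h.$$
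Substitute this into (A.2). The terms $\mathbb E\ln b_s$ cancel by stationarity, leaving
$$-\chi=\ln|\det F|+dh+\sum_s\mathbb E\ln z^1(X_1\mid s).$$
Hence $\Lambda=h-\chi$.

Let $\mu^{\xi}$ be the law of $X$ given $\xi_0=\xi$, and put $\omega(o\mid\xi)=\mu^\xi[o]$. Since the updates are injective, $(\xi_0,X_{1:j})$ and $(\xi_j,X_{1:j})$ determine each other. The law of $X_{1:j}$ given $\sigma^jX$ depends only on $\xi_j$, so $X_{1:j}$ and $\sigma^jX$ are independent given $\xi_j$. Therefore, almost surely,
$$\mu^{\xi_0}[X_{1:n}]=\prod_{j=0}^{n-1}\omega(X_{j+1}\mid\xi_j).$$
In particular, $H(X_{1:n}\mid\xi_0)=n\kappa$.

The process $X$ is ergodic. The ergodic theorem, the Shannon–McMillan–Breiman theorem, and Lemma 1(b) give, almost surely,
$$\mu^{\xi_0}[X_{1:n}]=e^{-n\kappa+o(n)},\quad\mu[X_{1:n}]=e^{-nh+o(n)},\quad\operatorname{Jac}(X_{1:n})=e^{-n\chi+o(n)}.\tag{C.1}$$
Lemma 1(b) also gives $-\mathbb E\ln\operatorname{Jac}(X_{1:n})\le n\chi+C$.

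**Step 2: The lower bound.** Identify $V$ with $\mathbb R^m$, and let $\langle\xi\rangle_r$ be the dyadic cube of side $r$ containing $\xi$. Fix $X_{1:n}=w$ and $\langle\xi_0\rangle_r$. The contraction $\psi_w$ maps every possible cube $\langle\xi_n\rangle_r$ into one fixed ball of radius $Cr$. The images are disjoint, and for small $r$ each has volume at least $r^m\operatorname{Jac}(w)/C$ by Lemma 1(b). There are thus at most $C/\operatorname{Jac}(w)$ possible cubes, and
$$H(X_{1:n},\langle\xi_n\rangle_r)\le H(X_{1:n},\langle\xi_0\rangle_r)+n\chi+C.$$
Subtracting $H(\langle\xi_n\rangle_r)=H(\langle\xi_0\rangle_r)$ yields
$$nh=H(X_{1:n}\mid\sigma^nX)\le H(X_{1:n}\mid\langle\xi_n\rangle_r)\le H(X_{1:n}\mid\langle\xi_0\rangle_r)+n\chi+C.$$
As $r\to0$, the last entropy tends to $n\kappa$. Dividing by $n$ and letting $n\to\infty$ proves (a).

**Step 3: Collisions.** In case (b), the parameter is $\theta=\rho\in\mathcal R\setminus\{0\}$, with $p$ and $z^1$ fixed. In case (c), $\theta$ ranges over the open set of all $(A,(l_o))$ with $A$ positive and invertible and $\tau(A)<1/2$. A result for almost every such $\theta$ suffices. Indeed, (A.3) is a smooth retraction onto the normalized parameters, and hence a submersion near each of them.

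A *collision* at $\theta$ is a pair $(x,x')$ with $x_1\ne x_1'$ and $\beta_\theta(x)=\beta_\theta(x')$. In case (c), its type is $(x_1,x_1')$. In case (b), it has type $(k,1/j)$ if the function $\rho\mapsto\beta_\rho(x)-\beta_\rho(x')$ has that type at $\theta$. This function is analytic on $\mathcal R$ and equals $l_{x_1}-l_{x_1'}\ne0$ at $\rho=0$. In both cases, therefore, every collision has one of countably many types.

**Lemma 3.** *Fix $\theta_0$, and let $U_r$ be the real ball of radius $r$ about it. There are constants $K\in\mathbb N$ and $C_0$ with the following property. For every small $r$ and every type, there is $C$ such that, whenever $|w|=Kn$ and $|w'|=n$, the set*
$$\mathcal E(w,w')=\{\theta\in U_r:[w]\times[w']\text{ contains a collision of that type at }\theta\}$$
*has measure at most $Ce^{C_0rn}\operatorname{Jac}_{\theta_0}(w')$.*

*Proof in case (b).* Here $V$ is one-dimensional. Consider the functions $\beta_\rho(x)-\beta_\rho(x')$ with $(x,x')\in[w]\times[w']$, on the complex disc of radius $2r$ about $\theta_0$. By Lemma 1(a), (b) and the convexity of $W$, they are uniformly bounded, and any two differ by at most
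$$C\lambda^{Kn}+Ce^{C_0rn}\operatorname{Jac}_{\theta_0}(w').$$
Since $|\phi'|$ is bounded below on $\mathbb B$, we can choose $K$ with $\lambda^{Kn}\le\operatorname{Jac}_{\theta_0}(w')$ for all $w'$. Lemma 2 finishes the proof.

*Proof in case (c).* Let the type be $(o,o')$. We may assume $w_1=o$ and $w_1'=o'$. Identify $V$ with the vectors of coordinate sum zero. Slice the parameter space by the translations
$$l_o\mapsto l_o+t/2,\qquad l_{o'}\mapsto l_{o'}-t/2,\qquad t\in V.$$
On a slice that meets $U_r$, set $\Phi(t,u)=\psi_{t,w}(0)-\psi_{t,w'}(u)$. The two outermost maps contribute $I$ to $\partial_t\Phi$. The maps in position $i+1$ together contribute a term of norm at most $\tau(A)^i$. Thus, for all $t,u\in V$,
$$\|\partial_t\Phi-I\|\le\frac{\tau(A)}{1-\tau(A)}\le\lambda'<1,$$
with $\lambda'$ uniform over these slices. By the contraction principle and the implicit function theorem, $\Phi(t,u)=0$ has a unique solution $t(u)$, which is smooth in $u$. It satisfies
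$$|\det Dt(u)|\le(1-\lambda')^{-m}\,|\det D\psi_{t(u),w'}(u)|.\tag{C.2}$$

By the inverse function theorem and compactness, there is $c_*\in(0,1)$ with the following property for real $\theta$ near $\theta_0$. For $u\in\mathbb B$ and $\eta\le1$, each update maps the $\eta$-ball about $u$ onto a set containing the $c_*\eta$-ball about the image of $u$.

Suppose that $(x,x')\in[w]\times[w']$ is a collision at a point $t$ of the slice lying in $U_r$. Then
$$\|\psi_{t,w}(0)-\psi_{t,w'}(\beta_t(\sigma^nx'))\|=\|\psi_{t,w}(0)-\beta_t(x)\|\le C\lambda^{Kn}<c_*^n,$$
provided that $K$ is large. Iterating the preceding property gives $\psi_{t,w}(0)=\psi_{t,w'}(u)$ for some $u$ within distance one of $\beta_t(\sigma^nx')$. Hence $u\in\mathbb B$ and $t=t(u)$.

Apply the area formula to $t(\cdot)$ on the set of $u\in\mathbb B$ for which the corresponding parameter lies in $U_r$. By (C.2) and Lemma 1(b), the claimed bound holds on each slice. Integrating over the slices completes the proof. ∎

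**Step 4: The upper bound.** For a given type, define
$$M_n(\theta)=\sum_{|w|=Kn}\ \sum_{|w'|=n}\mathbb 1\{\theta\in\mathcal E(w,w')\}\,\frac{\mu_\theta[w]\,\mu_\theta[w']}{\operatorname{Jac}_\theta(w')}.$$
Lemmas 1 and 3 give $\int_{U_r}M_n\,d\theta\le Ce^{C_1rn}$, where $C_1$ depends on neither $r$ nor the type. By Markov's inequality and the Borel–Cantelli lemma, almost every $\theta\in U_r$ satisfies
$$\limsup_n\tfrac1n\ln M_n(\theta)\le C_1r\quad\text{for every type}.\tag{C.3}$$

Fix such a $\theta$ with $\kappa(\theta)>0$. Let $X$ and $X'$ have law $\mu_\theta$ and be conditionally independent given their common belief $\xi_0$. Since $\kappa>0$, we have $\mathbb P[X_1\ne X_1']>0$. Hence, for some type, the event $\mathcal C$ that $(X,X')$ is a collision of that type has positive probability.

Given $X$, the word $X'_{1:n}$ equals $w'$ with probability $\mu_\theta^{\xi_0}[w']$. It follows that
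$$\mathbb E\left[\mathbb 1_{\mathcal C}\,\frac{\mu_\theta[X'_{1:n}]}{\mu_\theta^{\xi_0}[X'_{1:n}]\operatorname{Jac}_\theta(X'_{1:n})}\right]\le M_n(\theta).$$
By (C.1), the fraction equals $e^{n(\kappa-\Lambda)+o(n)}$ almost surely. Fatou's lemma and (C.3) now give $\kappa(\theta)\le\Lambda(\theta)+C_1r$.

Thus, for each $\epsilon>0$, every parameter has a neighborhood on which $\kappa\le\max\{\Lambda,0\}+\epsilon$ almost everywhere. Taking a countable subcover and letting $\epsilon\to0$ along a sequence proves (b) and (c). ∎

### D. Full Proof of Theorem 3

Actions do not affect the state and are not seen by the opponent. Under any strategy profile, the two time-$t$ actions are therefore conditionally independent given the states and observations. The conditional law of each depends only on its owner's observations.

Consider the one-stage game in which the players see $X$ and $Y$. Their decision rules form convex weak-* compact sets, and the expected cost is bilinear and separately continuous. By the minimax theorem [25], this game has a value $v$ and optimal rules $\alpha^1(X)$ and $\alpha^2(Y)$.

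The conditional expectations of these rules given $X_{1:t}$ and $Y_{1:t}$ converge to them in $L^1$. Each player can thus guarantee $v$ up to $o(1)$ at stage $t$, and so $v_\gamma\to v$ as $\gamma\to1$.

**Part (a).** Let $T=Q^1$, or $T=B^1$ if the depth is one. Then $X$, and hence $\alpha^1(X)$, is almost surely a function of $T$. Lipschitz functions are dense in $L^1$ on a compact metric space. After projecting onto the action simplex, we obtain a Lipschitz map $\pi$ with
$$\|c\|_\infty\,\mathbb E\|\pi(T)-\alpha^1(X)\|_1\le\epsilon/2.$$
The time-$t$ version of $T$ converges almost surely to $T$. For first-order beliefs this is (A.1). For second-order beliefs it follows from (A.1) for player 2 and martingale convergence. Against any opponent, the stage-$t$ cost of $\pi$ is therefore at most $v+\epsilon/2+o(1)$, uniformly in the opponent's strategy. This proves (a).

**Part (b).** Since the depth is two and $Q^1$ determines $X$, the belief $Q^1$ is not almost surely a function of $B^1$. Countably many functions $g(s,b)$ that are polynomial in $b$ separate second-order beliefs. Hence, for one of them, $M=\mathbb E[g(S,B^2)\mid X]$ satisfies
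$$\delta=\mathbb E\big(M-\mathbb E[M\mid B^1]\big)^2>0.$$
We scale $g$ so that $|g|\le1$ and $g$ is $1$-Lipschitz in $b$ for the Euclidean norm $|\cdot|$.

Put $\eta=\delta/20$. Let $\mathcal A^1$ be a finite $\eta$-net of $[-1,1]$ and $\mathcal A^2$ a finite $\eta/2$-net of the belief simplex. Define
$$c(s,a,r)=\eta\,(a-g(s,r))^2-|r-e_s|^2.$$
Replacing $g(S,r)$ by $g(S,B^2)$ changes the first term by at most $4\eta|r-B^2|$. By orthogonality of conditional expectations, any two decision rules therefore satisfy
$$\Big|\,\mathbb Ec-c_0-\eta\,\mathbb E(a-M)^2+\mathbb E|r-B^2|^2\Big|\le4\eta\,\mathbb E|r-B^2|,\tag{D.1}$$
where $c_0=\eta\,\mathbb E(M-g(S,B^2))^2-\mathbb E|B^2-e_S|^2$.

Player 1 can choose the net point nearest to $M$. Since $4\eta u-u^2\le4\eta^2$ for all $u$, (D.1) gives $v\le c_0+5\eta^2$.

Let player 2 report the net point nearest to its current belief. By (A.1), $|r-B^2|\le\eta$ for all $t$ beyond some fixed $t_0$. If $a$ is drawn from a rule that depends only on $B^1$, then $\mathbb E(a-M)^2\ge\delta$, and (D.1) gives
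$$\mathbb Ec\ge c_0+\eta\delta-5\eta^2\ge v+10\eta^2.$$

Now let $\pi_1$ be a first-order strategy with Lipschitz constant at most $L$, where $L\ge1$. By (A.1), evaluating it at $b_t^1$ instead of $B^1$ changes the stage cost by at most $C\min\{1,L\tau(F)^t\}$. These errors, together with the first $t_0$ stages, sum to at most $C'(1+\ln L)$. Hence
$$J_\gamma(\pi_1,\pi_2)\ge v+10\eta^2-C'(1-\gamma)(1+\ln L).$$
Take $\epsilon_0=10\eta^2/(C'+2)$. If $\ln L\le\epsilon_0/(1-\gamma)$, and $\gamma$ is so close to one that $C'(1-\gamma)+|v_\gamma-v|\le\epsilon_0$, then the exploitability of $\pi_1$ is at least $\epsilon_0$. ∎
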